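# The Exact Order of Nonasymptotic Lipschitz Confidence Bands for Linear Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug derived finite-sample confidence regions for the solutions of stochastic programs from bands for the sampling error in the Lipschitz seminorm. We determine how narrow such a band can be for linear recourse if it must be valid for all distributions. Let there be $d\ge2$ first-stage variables, let the recourse function be $L$-Lipschitz on a convex set with interior, and let the recourse and technology matrices be integer with joint subdeterminants at most $\Delta$. For $n$ observations and level $1-\alpha\ge3/4$, the optimal worst-case width is of order

$$L\min\Big\{1,\sqrt{\big(d\log(2d\Delta)+\log(1/\alpha)\big)/n}\Big\}.$$

The sample average attains this order, however large the second stage is. No estimator improves on it, even when only the right-hand side is random. The factor $\log d$ is needed already for maximum-flow recourse, and a second stage of size $O(d)$ with entries bounded by 4 can require order $d^2$ observations.

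## 1 Introduction

We study two-stage programs

$$\min_{x\in X}\,[c(x)+F(x)],\qquad F(x)=\int f(x,\omega)\,P(d\omega),\tag{1}$$

with $X\subseteq\mathbb R^d$ and linear recourse

$$f(x,\omega)=\min\{q(\omega)^Ty\mid W(\omega)y=h(\omega)-T(\omega)x,\ y\ge0\}.\tag{2}$$

Independent observations $s_1,\dots,s_n$ from $P$ give the approximation $F_n(x)=\frac1n\sum_if(x,s_i)$. Put

$$\operatorname{Lip}(G)=\sup_{x,y\in X,\ x\ne y}\frac{|G(x)-G(y)|}{\|x-y\|}.$$

Pflug [11] proposed to base confidence regions for the solutions of (1) on inequalities

$$P\{\operatorname{Lip}(F_n-F)>M/\sqrt n\}\le\alpha\tag{3}$$

that hold for all $n$. Under quadratic growth, (3) yields a radius of order $n^{-1/2}$, while the same argument with a band for the values yields $n^{-1/4}$. His route to (3) combines Talagrand's inequality [14] with an entropy estimate for the gradients of a maximum of $K$ functions. The estimate needs bounded densities and grows with $K$. In (2), $K$ is the number of dual vertices, and $\log K$ can be proportional to the size of the second stage.

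The question has recently been taken up again. Ruan [12] obtained rates for the subdifferentials of convex-composite integrands with a univariate outer function. Tian and Royset [16] showed that uniform convergence of subdifferentials can fail for convex integrands when $d=2$. In [17] they proved the rate $O_P(n^{-1/2})$ in the Lipschitz seminorm for uniformly definable integrands, without explicit constants. Chen, Fu, Tu and Zhang [3] bound subgradient increments for fixed recourse, under density conditions and with constants depending on $K$. For the demand for indivisible goods, where all gradients lie in $\{0,-1\}^d$, Hsu et al. [8] obtained a sample size linear in $d$ up to logarithms.

Here we find the smallest possible order of $M$ in (3), when the band must hold for every distribution. For an $L$-Lipschitz recourse function, integer matrices with subdeterminants at most $\Delta$, $d\ge2$ and $\alpha\le1/4$, it is

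$$M\asymp L\sqrt{d\log(2d\Delta)+\log(1/\alpha)}\tag{4}$$

in the worst case, as long as this is below the trivial order $L\sqrt n$. Thus both the density assumption and the number $K$ can be removed in favour of $\Delta$. Two examples show that (4) is the limit of such improvements, for any estimator.

Section 2 relates Lipschitz bands to solution errors. Section 3 contains the entropy estimate and the upper bound. Section 4 reduces lower bounds to a combinatorial property, and section 5 constructs the examples. Section 6 compares the results with other bounds.

## 2 Lipschitz bands and variational inequalities

Throughout, $X$ is closed and convex and has interior points. The norm is any $p$-norm, $1\le p\le\infty$, and $\|\cdot\|_*$ is its dual. Logarithms are natural. For Lipschitz $G$, $\operatorname{Lip}(G)$ is the essential supremum of $\|\nabla G\|_*$ on $X$. So (3) is also a simultaneous band for the expected shadow prices of the first-stage variables.

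A *model* consists of $X$ and a family of functions (2), measurable in $\omega$. We consider only distributions under which $f(x,\cdot)$ is integrable for $x\in X$.

**Assumption A1.** There are $L>0$ and $\Delta\ge1$ such that for every $\omega$:

(i) $f(\cdot,\omega)$ is finite on $X$ and $\operatorname{Lip}(f(\cdot,\omega))\le L$;

(ii) $W(\omega)$ and $T(\omega)$ are integer, and every square submatrix of $(W(\omega),T(\omega))$ that uses exactly one column of $T(\omega)$ has determinant at most $\Delta$ in absolute value.

The vectors $q$ and $h$ are real. All data may be random, and there is no restriction on the size of $W$.

**Example.** If the second stage is a minimum-cost flow problem whose supplies or arc capacities are the first-stage variables, then $\Delta=1$. More generally, if $W$ is totally unimodular and $T$ is a nonzero integer matrix, one may take for $\Delta$ the largest 1-norm of a column of $T$.

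**Definition 1.** A width $w$ is *attainable* for a model, at sample size $n$ and level $1-\alpha$, if some estimator $\hat F$, based on the model and the sample, satisfies $P\{\operatorname{Lip}(\hat F-F)>w\}\le\alpha$ for every $P$. Let $w^*=w^*(n,\alpha,d,L,\Delta)$ be the supremum, over the models satisfying A1, of the infimum of the attainable widths.

Suppose that $c+F$ exceeds its minimum by at least $\kappa\operatorname{dist}(x,\operatorname{argmin}(c+F))^\gamma$, with $\gamma>1$. By Shapiro's variational inequality ([13], [11, Lemma 1]), every minimizer of $c+F_n$ then lies within

$$\big[\operatorname{Lip}(F_n-F)/\kappa\big]^{1/(\gamma-1)}$$

of the solution set. One band therefore serves all such first-stage costs at once. For this simultaneous purpose the Lipschitz seminorm is also necessary.

**Lemma 1.** Let the norm be Euclidean. For convex Lipschitz $G$, $v\in\mathbb R^d$ and $\kappa>0$, let $x_G(v,\kappa)$ minimize $G(x)+v^Tx+\kappa\|x\|^2$ over $X$. For any two such functions $G,H$,

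$$\sup_{v,\kappa}\ \kappa\,\|x_G(v,\kappa)-x_H(v,\kappa)\|=\tfrac12\operatorname{Lip}(G-H).$$

**Proof.** Adding the two strong convexity inequalities gives

$$2\kappa\|x_G-x_H\|^2\le(G-H)(x_H)-(G-H)(x_G),$$

which proves "$\le$".

Conversely, let $G$ and $H$ be differentiable at an interior point $x$, and take $v=-\nabla G(x)-2\kappa x$. Then $x_G=x$, and $x_H\to x$ as $\kappa\to\infty$ by the first part. For large $\kappa$ we have $2\kappa(x_H-x)=\nabla G(x)-g_\kappa$ with $g_\kappa\in\partial H(x_H)$. Since $g_\kappa\to\nabla H(x)$, the supremum is at least $\frac12\|\nabla G(x)-\nabla H(x)\|$. Almost every $x\in X$ qualifies. □

## 3 Metric entropy of the gradients

Instead of counting the cells cut out by the affine pieces, we round the gradients to a lattice and count the possible values of their sum. The first lemma is a form of the familiar fact that a vertex of a Minkowski sum has only one decomposition.

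**Lemma 2.** Let $A_1,\dots,A_N\subset\mathbb R^d$ be finite and let $\psi_i:A_i\to\mathbb R$. Let $a_i(x)$ maximize $a^Tx+\psi_i(a)$ over $A_i$, with ties broken by a fixed order on $A_i$. If $\sum_ia_i(x)=\sum_ia_i(x')$, then $a_i(x)=a_i(x')$ for all $i$.

**Proof.** The number $(a_i(x)-a_i(x'))^T(x-x')$ is the sum of two nonnegative optimality gaps: that of $a_i(x')$ at $x$, and that of $a_i(x)$ at $x'$. These numbers add up to zero, so all gaps vanish. Hence $a_i(x)$ and $a_i(x')$ are maximizers at both points, and the tie-breaking rule makes them equal. □

Call $x$ *regular* for $\omega$ if it is interior to $X$, none of its coordinates is zero, and $f(\cdot,\omega)$ is differentiable at $x$. Almost every $x\in X$ is regular.

The next lemma adapts the proximity argument of Cook, Gerards, Schrijver and Tardos [4], in the version of Paat, Weismantel and Weltge [10], which counts only the integer variables.

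**Lemma 3.** Assume A1 and fix $\omega$ and $\delta>0$. There are a finite nonempty set $A\subset\delta\mathbb Z^d$ and a function $\psi:A\to\mathbb R$ such that, at every regular $x$, every maximizer $a$ of $a^Tx+\psi(a)$ satisfies

$$\|a-\nabla f(x,\omega)\|_\infty\le2d\Delta\delta.$$

**Proof.** We omit $\omega$. Let $W$ have $m$ rows. For $x\in X$, the dual optimum is attained on one of the finitely many minimal faces of $\{u:W^Tu\le q\}$. Intersecting this polyhedron with a cube that meets all of them gives a polytope $U$ with

$$f(x)=\max_{u\in U}u^T(h-Tx)\qquad(x\in X).$$

Put $Q=U\times[0,\delta]^d$ and $\pi(u,w)=w-T^Tu$, and define

$$A=\pi(Q)\cap\delta\mathbb Z^d,\qquad\psi(a)=\max\{h^Tu:(u,w)\in Q,\ \pi(u,w)=a\}.$$

The set $A$ is finite. It is nonempty because $w$ can be used to round $-T^Tu$ upwards.

Fix a regular $x$ and a maximizer $a$, and consider the linear form

$$\varphi(u,w)=h^Tu+x^T\pi(u,w)=u^T(h-Tx)+x^Tw.$$

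There is a point $z'=(u',w')\in Q$ with $\pi(z')=a$ that maximizes $\varphi$ among the points of $Q$ with $\pi\in\delta\mathbb Z^d$. Let $z^*=(u^*,w^*)$ maximize $\varphi$ over all of $Q$. By regularity, $w^*$ is unique and $-T^Tu^*=\nabla f(x)$. So all maximizers over $Q$ have the same image $\pi(z^*)=\nabla f(x)+w^*$.

Consider the cone of all $g\in\mathbb R^m$ such that, for every column $b$ of $(W,I)$, the number $b^Tg$ is zero or has the sign of $b^T(u^*-u')$. This cone is polyhedral and pointed, and it contains $u^*-u'$. Each extreme ray is orthogonal to a matrix $B$ of $m-1$ independent columns of $(W,I)$. It is therefore generated by a vector $g$ with $g^Tv=\pm\det(B,v)$ for all $v$. By A1(ii) and expansion along unit columns, $T^Tg$ is integer and $\|T^Tg\|_\infty\le\Delta$.

Decompose $u^*-u'$ along these rays and $w^*-w'$ along signed unit vectors. We get

$$z^*-z'=\sum_j\lambda_jg_j,\qquad\lambda_j>0,\quad\pi(g_j)\in\mathbb Z^d,\quad\|\pi(g_j)\|_\infty\le\Delta.$$

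Whenever $0\le\mu_j\le\lambda_j$, each linear form defining $Q$ takes at $z'+\sum_j\mu_jg_j$ a value between its values at $z'$ and $z^*$. So this point belongs to $Q$.

In particular $z^*-\lambda_jg_j\in Q$, and thus $\varphi(g_j)\ge0$. In case of equality this point is another maximizer, so $\pi(g_j)=0$. Hence $\varphi(g_j)>0$ for all $j$ in $J=\{j:\pi(g_j)\ne0\}$.

Suppose that $\sum_{j\in J}\lambda_j>d\delta$. Lemma 6 of the appendix gives $\mu_j\in[0,\lambda_j]$, $j\in J$, not all zero, with $\sum_J\mu_j\pi(g_j)\in\delta\mathbb Z^d$. Then $z'+\sum_J\mu_jg_j$ is better than $z'$, a contradiction. Therefore $\|\pi(z^*)-a\|_\infty\le d\Delta\delta$. As $\|w^*\|_\infty\le\delta$, the claim follows. □

**Lemma 4.** Assume A1 with $L=1$. Fix scenarios $s_1,\dots,s_n$, let $D$ be the set of their common regular points, and let $\|v\|\le1$. Equip

$$Y_v=\{(v^T\nabla f(x,s_i))_{i\le n}:x\in D\}\subseteq[-1,1]^n$$

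with the norm $(\frac1n\sum_iy_i^2)^{1/2}$. For $0<\epsilon\le1$, the set $Y_v$ can be covered by at most $(8d\Delta/\epsilon)^{4d}$ balls of radius $\epsilon$.

**Proof.** It suffices to bound the number $M\ge2$ of points of $Y_v$ with mutual distances greater than $\epsilon$. We first subsample, as in Dudley [6].

Let $\theta$ be the fraction of coordinates in which two of these points differ by more than $\epsilon/2$. Then $\epsilon^2<\epsilon^2/4+4\theta$, so $\theta>3\epsilon^2/16$. Draw

$$N=\lceil\tfrac{32}3\epsilon^{-2}\log M\rceil\le13\epsilon^{-2}\log M$$

coordinates independently and uniformly. Since $\binom M2e^{-2\log M}<1$, there is an outcome in which every pair differs by more than $\epsilon/2$ in some drawn coordinate.

Apply Lemma 3 to the drawn scenarios with $\delta=\epsilon/(8d^2\Delta)$, and define $a_i(x)$ as in Lemma 2. Since $\|v\|_1\le d$, we have

$$|v^Ta_i(x)-v^T\nabla f(x,s_i)|\le\epsilon/4,\qquad\|a_i(x)\|_\infty\le5/4.$$

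So the $M$ points have distinct tuples $(a_i(x))_i$. By Lemma 2 they have distinct sums, and these sums lie in $\delta\mathbb Z^d\cap[-5N/4,5N/4]^d$. Hence $M\le(3N/\delta)^d$.

For $\mu=M^{1/d}$ this reads $\mu\le312\,d^3\Delta\epsilon^{-3}\log\mu$. Using $\log\mu\le(4/e)\mu^{1/4}$, we get $\mu^{3/4}\le(8d\Delta/\epsilon)^3$. □

**Theorem 1.** Under A1, for every $P$, every $n$ and $0<\alpha<1$, with probability at least $1-\alpha$,

$$\operatorname{Lip}(F_n-F)\le\frac L{\sqrt n}\Big(48\sqrt{d\log(66d\Delta)}+\sqrt{2\log(1/\alpha)}\Big).$$

**Proof.** After scaling $q$, let $L=1$. By continuity, $\operatorname{Lip}(F_n-F)$ is the supremum of an empirical process over countably many difference quotients. Let $\varepsilon_i$ be independent random signs. Let $V$ be a $1/2$-net of the unit ball with at most $5^d$ points, so that $\|g\|_*\le2\max_{v\in V}v^Tg$. With $Y=\bigcup_{v\in V}Y_v$, symmetrization gives

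$$E\operatorname{Lip}(F_n-F)\le2E\operatorname{Lip}\Big(\frac1n\sum_i\varepsilon_if(\cdot,s_i)\Big)\le4E\max_{y\in Y}\frac1n\sum_i\varepsilon_iy_i.$$

By Lemma 4, the covering numbers of $Y$ satisfy $\mathcal N(\epsilon)\le(12d\Delta/\epsilon)^{4d}$. For a subset of the unit ball, Dudley's chaining bound (see [2, Chapter 13]) estimates the expected maximum by $12n^{-1/2}\int_0^{1/2}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$. By Jensen's inequality, the integral is at most $\sqrt{d\log(24e\,d\Delta)}$. Thus

$$E\operatorname{Lip}(F_n-F)\le48\sqrt{d\log(66d\Delta)/n}.$$

Replacing one observation changes $\operatorname{Lip}(F_n-F)$ by at most $2/n$. By the bounded differences inequality [2, Theorem 6.2], it exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$. □

## 4 Separated scenarios

Write $F_P$ for the expected recourse function under $P$.

**Definition 2.** Scenarios $\omega_1,\dots,\omega_N$ are *separated with slope* $\beta$ if, for all distributions $P,P'$ on them,

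$$\operatorname{Lip}(F_P-F_{P'})\ge\beta\max_S|P(S)-P'(S)|.$$

A sufficient condition is that for every subset $S$ of these scenarios there are points $x\ne x'$ in $X$ with

$$f(x,\omega_i)-f(x',\omega_i)=\beta\|x-x'\|\,\mathbb 1_S(\omega_i)\qquad(i\le N).\tag{5}$$

Separation makes estimating $F$ as hard as estimating a distribution on $N$ points. The proof uses standard testing inequalities [18, Chapter 2].

**Lemma 5.** Let a model satisfying A1 have $N\ge2$ scenarios separated with slope $\beta$. Let $0<\alpha\le1/4$ and

$$w=\frac\beta{400}\min\Big\{1,\sqrt{\frac{N+\log(1/\alpha)}n}\Big\}.$$

(i) For every estimator $\hat F$ there is a distribution on these scenarios with $P\{\operatorname{Lip}(\hat F-F)\ge w\}>\alpha$.

(ii) In the Euclidean case, for every rule $\hat x(v,\kappa)$ based on the sample, there is such a distribution with

$$P\Big\{\sup_{v,\kappa}\kappa\|\hat x(v,\kappa)-x_F(v,\kappa)\|\ge w/2\Big\}>\alpha.$$

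**Proof.** Let $1\le k\le N/2$ and $0<\eta\le1/2$. For $\theta\in\{-1,1\}^k$, let $P_\theta$ give the masses $(1\pm\theta_i\eta)/(2k)$ to $\omega_{2i-1}$ and $\omega_{2i}$. The variational distance of $P_\theta$ and $P_{\theta'}$ is $\eta H(\theta,\theta')/k$, where $H$ is the Hamming distance. Let $\hat\theta$ minimize $\operatorname{Lip}(\hat F-F_{P_\theta})$. The triangle inequality gives

$$\operatorname{Lip}(\hat F-F_{P_\theta})\ge\beta\eta H(\hat\theta,\theta)/(2k).\tag{6}$$

For neighbouring $\theta,\theta'$, the Kullback–Leibler divergence of the sample laws is

$$\frac{n\eta}k\log\frac{1+\eta}{1-\eta}\le\frac{4n\eta^2}k.$$

Suppose first that $\log(1/\alpha)\le N$. Take $k=\lfloor N/2\rfloor\ge N/3$ and $\eta=\frac18\min\{1,\sqrt{k/n}\}$. By Pinsker's inequality, neighbouring sample laws have variational distance below $1/5$. For uniformly random $\theta$, each coordinate of $\hat\theta$ is therefore wrong with probability at least $2/5$. Since $H\le k$, it follows that $H\ge k/10$ with probability at least $1/3$, and the same holds for some fixed $\theta$. On this event the right-hand side of (6) is at least $\beta\eta/20\ge w$.

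Otherwise $\alpha<e^{-2}$. Take $k=1$ and $\eta=\frac14\min\{1,\sqrt{\log(1/\alpha)/n}\}$. The divergence is at most $\frac14\log(1/\alpha)$. By the Bretagnolle–Huber inequality, for one of the two values of $\theta$ we have $\hat\theta\ne\theta$ with probability at least $\alpha^{1/4}/4>\alpha$. On this event the right-hand side of (6) is $\beta\eta/2\ge w$.

For (ii), let $\hat\theta$ minimize the loss in (ii). By Lemma 1, this loss satisfies (6) with half the right-hand side. □

## 5 Two hard recourse problems

The first example is a capacity planning problem. There are $d$ plants with capacities $x_i\ge0$. A product is identified with the set $E$ of plants that can make it, and it has demand $h_E\ge0$. The recourse cost is the unmet demand:

$$\min\Big\{\sum_Ey_E\ \Big|\ \sum_{i\in E}y_{iE}+y_E=h_E,\quad\sum_{E\ni i}y_{iE}+y_i'=x_i,\quad y,y'\ge0\Big\}.$$

The matrix $(W,T)$ consists of the incidence matrix of a bipartite graph and of signed unit columns, so $\Delta=1$. Write $x(A)=\sum_{i\in A}x_i$. The max-flow min-cut theorem gives

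$$f(x,h)=\max_{A\subseteq\{1,\dots,d\}}\Big[\sum_{E\subseteq A}h_E-x(A)\Big].\tag{7}$$

Hence A1 holds with $L=d^{1-1/p}$.

We shall store about $\log d$ bits per plant in $x$ and let each scenario read one of them. To do so, a scenario must compare one stored number with many thresholds, although each capacity enters (7) only once. We therefore make each number recoverable from many disjoint groups of plants. Such disjoint recovery sets are a device from coding theory; see [7].

**Theorem 2.** Let $d\ge20$. There is a fixed network with $d$ plants and at most $d$ products for which, with $X$ a cube, at least $d\log d/88$ demand vectors are separated with slope $L/5$, where $L=d^{1-1/p}$.

**Proof.** Let $R=2^k$ be the largest power of two with $5R^2\le d$. Then $k\ge1$ and $d<20R^2\le80^k$. The affine plane over the field with $R$ elements has $R^2$ points $j$ and $R^2$ nonvertical lines $\ell$. Number the slopes $r=0,\dots,R-1$, and let $\ell(j,r)$ be the line through $j$ with slope number $r$. For fixed $j$, these lines meet only in $j$.

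*The network.* Take plants $(j,\sigma)$ and $(\ell,\sigma)$ for all points, all nonvertical lines and $\sigma=\pm1$. The remaining plants form a set $Z$ with $|Z|\ge d/5$. The $5R^2$ products are the singletons $\{(j,\sigma)\}$ and the sets

$$E_{\ell,\sigma}=\{(\ell,\sigma)\}\cup\{(j,\sigma):j\in\ell\},\qquad E_\ell=E_{\ell,1}\cup E_{\ell,-1}\cup Z.$$

Let $X=[0,2R^2]^d$.

*The scenarios.* Let $\operatorname{bit}_b(r)$ be the $b$-th binary digit of $r$, for $b=1,\dots,k$. Scenario $(j,b)$ has the demands

- $2R$ for $\{(j,1)\}$ and for $\{(j,-1)\}$;
- $2R^2-R-\sigma r+\frac12$ for $E_{\ell(j,r),\sigma}$, for all $r$ and $\sigma$;
- $\frac14\operatorname{bit}_b(r)$ for $E_{\ell(j,r)}$, for all $r$.

All other demands are zero. The number of scenarios is $R^2k\ge d\log d/(20\log80)\ge d\log d/88$.

*The decisions.* Given a set $S$ of scenarios, choose $\lambda_j\in\{0,\dots,R-1\}$ so that $\operatorname{bit}_b(\lambda_j)=\mathbb 1_S(j,b)$. For $0\le t\le1/4$, define $x^t\in X$ by

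$$x_{j,\sigma}=R+\sigma\lambda_j,\qquad x_{\ell,\sigma}=2R^2-\sum_{j\in\ell}x_{j,\sigma},\qquad x_i=t/|Z|\quad(i\in Z).$$

Thus every set $E_{\ell,\sigma}$ has total capacity $2R^2$.

We evaluate (7) at $x^t$ in scenario $(j,b)$. Every maximizing set $A$ contains $(j,1)$ and $(j,-1)$, because their demand $2R$ exceeds their capacities. Call $Z$ and the $2R$ sets

$$B_{r,\sigma}=E_{\ell(j,r),\sigma}\setminus\{(j,\sigma)\}$$

*blocks*. The blocks are pairwise disjoint. Apart from the plants $(j,\pm1)$, every product with positive demand is a union of blocks. So we may assume that $A$ consists of these two plants and of whole blocks.

The block $B_{r,\sigma}$ has capacity $2R^2-R-\sigma\lambda_j$. Its inclusion in $A$ therefore contributes

$$\sigma(\lambda_j-r)+\tfrac12.$$

Including $Z$ costs $t$. It earns a bonus $\frac14\operatorname{bit}_b(r)$ for each $r$ such that both $B_{r,1}$ and $B_{r,-1}$ are included.

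For any $r$, the two blocks together contribute 1, or at most $5/4$ with the bonus. If $r\ne\lambda_j$, one of them alone contributes at least $3/2$, so the bonus is not worth taking. If $r=\lambda_j$, each contributes $1/2$, so both are included. Hence

$$f(x^t,(j,b))=C_j+\max\{0,\tfrac14\operatorname{bit}_b(\lambda_j)-t\},\tag{8}$$

where $C_j$ does not depend on $t$.

It follows that $f(x^0,\cdot)-f(x^{1/4},\cdot)=\frac14\mathbb 1_S$. Since $\|x^0-x^{1/4}\|=\frac14|Z|^{1/p-1}$, condition (5) holds with $\beta=|Z|^{1-1/p}\ge L/5$. □

The second example accounts for $\log\Delta$. It carries bit extraction and iterated tent maps, both known from neural networks [1, 15], into a linear program. As in the counterexample of [16], an extra coordinate turns a small oscillation of values into a large oscillation of a derivative.

**Theorem 3.** Let $d\ge2$ and $k\ge1$. There is a model on $X=[0,1]^d$ with the following properties.

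(i) Only $h$ depends on the scenario. The second stage has $2d+4k-1$ rows and $O(d+k)$ columns, and the entries of $W$ and $T$ are at most 4 in absolute value.

(ii) A1 holds with $L=2$ and $\Delta=5^{2k+4}$.

(iii) There are $(d-1)k$ scenarios separated with slope 1.

**Proof.** Number the coordinates $x_0,\dots,x_{d-1}$. In scenario $(j,b)$, where $1\le j\le d-1$ and $1\le b\le k$, minimize

$$4^{-k}y-\sum_{i=1}^k4^{-i}z_i$$

over nonnegative $y,z_0,\dots,z_k,t_0,\dots,t_k$, subject to

$$\begin{aligned}
&-\mathbb 1_{\{l\ne j\}}\le z_0-x_l\le\mathbb 1_{\{l\ne j\}}&&(1\le l\le d-1),\\
&z_i\le2z_{i-1},\qquad z_i\le2-2z_{i-1}&&(1\le i\le k),\\
&t_0\le x_0,\qquad t_i\le4t_{i-1}&&(1\le i\le k),\\
&y\ge z_i-t_k-\mathbb 1_{\{i\ne b\}}&&(1\le i\le k).
\end{aligned}$$

Slack variables bring this into the form (2), and (i) is clear.

Consider a minor that uses one column of $T$. Expansion along the slack columns leaves a determinant of order at most $2k+4$ whose rows have 1-norm at most 5. This gives the value of $\Delta$.

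Let $\tau(z)=\min\{2z,2-2z\}$, and let $\tau^i$ be its $i$-th iterate. We claim that

$$f(x,(j,b))=\big(4^{-k}\tau^b(x_j)-x_0\big)^+-\sum_{i=1}^k4^{-i}\tau^i(x_j).\tag{9}$$

The constraints force $z_0=x_j$ and $z_i\in[0,1]$. For given $z$, it is optimal to take $t_k=4^kx_0$ and $y=(z_b-4^kx_0)^+$. The choice $z_i=\tau^i(x_j)$ is feasible and gives the value in (9).

For any other feasible $z$, put $\eta_i=\tau(z_{i-1})-z_i\ge0$ and $e_i=z_i-\tau^i(x_j)$. Since $\tau$ is 2-Lipschitz, induction gives

$$|e_i|\le\sum_{l\le i}2^{i-l}\eta_l,\qquad e_i\le-\eta_i+\sum_{l<i}2^{i-l}\eta_l.$$

Therefore

$$\sum_{i=1}^k4^{-i}e_i\le\sum_{l=1}^k4^{-l}\eta_l\Big(-1+\sum_{i=l+1}^k2^{l-i}\Big)=-4^{-k}\sum_{l=1}^k2^{k-l}\eta_l\le-4^{-k}|e_b|.$$

So the second term of the objective rises by at least $4^{-k}|e_b|$, while the first falls by at most this amount. This proves (9).

The function (9) is 1-Lipschitz in $x_0$. In $x_j$ its Lipschitz constant is at most $4^{-k}2^b+\sum_{i\le k}2^{-i}\le1$. This completes (ii).

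Let $S$ be a set of scenarios. Every point of $(0,1)$ has one preimage under $\tau$ in $(0,\frac12)$ and one in $(\frac12,1)$. Working backwards from $b=k$, we can choose $x_j$ so that $\tau^b(x_j)>\frac12$ for $(j,b)\in S$ and $\tau^b(x_j)<\frac12$ otherwise. Put $x_0=4^{-k}/2$, and obtain $x'$ by increasing $x_0$ slightly. By (9), condition (5) holds with $\beta=1$. □

For $k=d$ the second stage has size $O(d)$. By Lemma 5, every band of level at least $3/4$ for this model has width at least $\frac1{400}\min\{1,\sqrt{d(d-1)/n}\}$. By Theorem 1, the order $d/\sqrt n$ is attained at any fixed level.

**Theorem 4.** There are universal constants $c_0,C_0>0$ with the following property. For all $d\ge2$, $\Delta\ge1$, $L>0$, $n\ge1$, $0<\alpha\le1/4$ and every $p$-norm,

$$c_0\,r\le w^*\le C_0\,r,\qquad r=L\min\Big\{1,\sqrt{\frac{d\log(2d\Delta)+\log(1/\alpha)}n}\Big\}.$$

The upper bound is attained by $F_n$. The lower bound holds for a model with fixed $W,T,q$ and finitely many right-hand sides, and this model does not depend on $n$ or $\alpha$.

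**Proof.** The upper bound follows from Theorem 1 and from $\operatorname{Lip}(F_n-F)\le2L$.

For the lower bound, scale $q$ so that the Lipschitz bound is $L$. We have up to three models, each with $N\ge2$ scenarios separated with slope at least $L/5$.

- The model $f(x,h)=L(h-x_1)^+$ on $[0,1]^d$ with $h\in\{0,1\}$ has $\Delta=1$ and $N=2$.
- If $d\ge20$, Theorem 2 gives $N\ge d\log d/88$.
- If $\Delta\ge5^8$, Theorem 3 with $k=\lfloor\frac12\log_5\Delta\rfloor-2\ge\frac15\log_5\Delta$ gives $N\ge d\log\Delta/17$.

The largest available $N$ is at least a universal multiple of $d\log(2d\Delta)$. Apply Lemma 5(i). □

By Lemmas 1 and 5(ii), in the Euclidean case $r$ is also the optimal order of the solution error $\sup_{v,\kappa}\kappa\|\hat x(v,\kappa)-x_F(v,\kappa)\|$. Thus the $n^{-1/2}$ confidence regions of [11], required simultaneously for all these quadratic first-stage costs, have their optimal worst-case constant of the order (4).

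## 6 A comparison to bounds that count pieces

If each $f(\cdot,\omega)$ has at most $K$ affine pieces, then $N$ scenarios define at most $NK^2$ hyperplanes. Hence there are at most $(NK^2+1)^d$ tuples of gradients. Such counts are standard in multiclass learning; see [5] for related upper and lower bounds. Inserted into the proof of Lemma 4, this count gives a band of order $L\sqrt{d\log(2dK)/n}$ at a fixed level. The same dependence $d\log K$ arises from the covering estimate in [11, Theorem 3].

The functions (9) have at most $2^{k+1}$ pieces, so in general the factor $\log K$ cannot be removed. For network recourse, however, it can be far too large. In (7) there may be $2^d$ pieces, so counting them calls for order $d^2$ observations, and for minimum-cost flows the count grows with the network. By Theorems 1 and 2, the true worst-case number is of order $d\log d$, for a fixed level and a small fixed ratio of width to $L$. By Theorem 3, matrices of size $O(d)$ with small integer entries can really require order $d^2$.

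The two main tools also sharpen the bounds of Hsu et al. [8] for prices of $d$ indivisible goods. They bound the VC dimension of the demand for one good between $\Omega(d)$ and $\tilde O(d)$, and the pseudo-dimension of welfare by $\tilde O(d^2)$.

Suppose that ties between bundles are broken by a fixed order. By Lemma 2, $N$ buyers make at most $(N+1)^d$ different tuples of purchases as the prices vary. So both dimensions are $O(d\log d)$. Conversely, read (7) as the utility of a buyer at prices $x$. By (8) with $t=1/8$, buyer $(j,b)$ purchases the goods in $Z$ exactly when $(j,b)\in S$. The VC dimension of demand is therefore $\Theta(d\log d)$.

Our lower bounds are worst-case statements, and they use discrete distributions. They do not exclude narrower bands for smooth distributions, or smaller confidence regions for a single prescribed first-stage cost. We have not optimized the numerical constants.

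## 7 Appendix

The following is a version of a lemma of Paat, Weismantel and Weltge [10]. We include their argument.

**Lemma 6.** Let $a_1,\dots,a_k\in\mathbb Z^d$ and $\delta>0$, and let $\lambda_j\ge0$ satisfy $\sum_j\lambda_j>d\delta$. Then there are $\mu_j\in[0,\lambda_j]$, not all zero, with $\sum_j\mu_ja_j\in\delta\mathbb Z^d$.

**Proof.** Olson's theorem [9] states that, for a prime $\rho$, every sequence of more than $d(\rho-1)$ elements of $(\mathbb Z/\rho\mathbb Z)^d$ has a nonempty subsequence with sum zero. For a large prime $\rho$, the numbers $n_j=\lfloor\rho\lambda_j/\delta\rfloor$ add up to more than $d\rho$. Apply the theorem to the sequence containing $n_j$ copies of $a_j$ for each $j$. It gives integers $0\le k_j\le n_j$, not all zero, with $\sum_jk_ja_j\in\rho\mathbb Z^d$. Put $\mu_j=\delta k_j/\rho$. □

## References

[1] Bartlett P.L., Harvey N., Liaw C., Mehrabian A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res. 20 (63), 1–17.

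[2] Boucheron S., Lugosi G., Massart P. (2013). Concentration Inequalities. Oxford University Press.

[3] Chen X., Fu O., Tu J., Zhang Y. (2026). Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534.

[4] Cook W., Gerards A.M.H., Schrijver A., Tardos É. (1986). Sensitivity theorems in integer linear programming. Math. Programming 34, 251–264.

[5] Daniely A., Shalev-Shwartz S. (2014). Optimal learners for multiclass problems. Proc. COLT.

[6] Dudley R.M. (1978). Central limit theorems for empirical measures. Ann. Probab. 6, 899–929.

[7] Fazeli A., Vardy A., Yaakobi E. (2015). Codes for distributed PIR with low storage overhead. Proc. IEEE ISIT.

[8] Hsu J., Morgenstern J., Rogers R., Roth A., Vohra R. (2016). Do prices coordinate markets? Proc. STOC. arXiv:1511.00925.

[9] Olson J.E. (1969). A combinatorial problem on finite Abelian groups, I. J. Number Theory 1, 8–10.

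[10] Paat J., Weismantel R., Weltge S. (2020). Distances between optimal solutions of mixed-integer programs. Math. Programming 179, 455–468.

[11] Pflug G.Ch. (1996). Metric entropy and nonasymptotic confidence bands in stochastic programming. IIASA Working Paper WP-96-034.

[12] Ruan F. (2024). Subgradient selection convergence implies uniform subdifferential set convergence: and other tight convergences rates in stochastic convex composite minimization. arXiv:2405.10289.

[13] Shapiro A. (1994). Quantitative stability in stochastic programming. Math. Programming 67, 99–108.

[14] Talagrand M. (1994). Sharper bounds for Gaussian and empirical processes. Ann. Probab. 22, 28–76.

[15] Telgarsky M. (2016). Benefits of depth in neural networks. Proc. COLT.

[16] Tian L., Royset J.O. (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

[17] Tian L., Royset J.O. (2026). Lipschitzian SLLNs for random functions. arXiv:2607.20411.

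[18] Tsybakov A.B. (2009). Introduction to Nonparametric Estimation. Springer, New York.
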